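# Measuring a Submatrix That Cannot Be Localized

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one can count the rows and columns of a submatrix with unknown elevated mean inside a Gaussian matrix. We determine the minimax error up to subpolynomial factors, for all polynomial sizes and signal strengths away from the boundaries between regimes. It equals the error in counting the nonzero means of a single vector, whose signal is set by an explicit effective number of rows. An estimator built from the fixed-size scans attains this rate adaptively. In a large region where localization is impossible, we also obtain the exact constant and show that a ratio of two marginal statistics achieves it.

## 1 Introduction

A data matrix may hide a block of large entries, such as a group of genes that are overexpressed in a group of patients. The dimensions of the block are rarely known, and they are of interest in themselves. One may want to know how many patients are affected even when the data cannot say which ones.

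### 1.1 Submatrix size estimation

We observe an $M\times N$ matrix $\mathbf X$ with entries
$$X_{ij}=\theta\,1\{(i,j)\in I\times J\}+Z_{ij},$$
where the $Z_{ij}$ are IID standard normal. The signal $\theta>0$, the sets $I,J$, and their sizes $m=|I|$, $n=|J|$ are all unknown.

The *scan of size $(s,t)$* returns the $s\times t$ submatrix with the largest sum. The multiscale scan of Liu and Arias-Castro (2019) chooses among these submatrices by subtracting from each standardized sum the penalty
$$\lambda_{s,t}=\sqrt{2\log\Big[MN\tbinom Ms\tbinom Nt\Big]}.$$
They show that it returns $I\times J$, and hence $(m,n)$, once $\theta$ exceeds a constant multiple of
$$\theta_0=\max\Big\{\frac{\sqrt{2\log n}+\sqrt{2\log N}}{\sqrt m},\ \frac{\sqrt{2\log m}+\sqrt{2\log M}}{\sqrt n},\ \frac{\lambda_{m,n}}{\sqrt{mn}}\Big\}.$$
To first order, $\theta_0$ is the threshold for exact localization with known size (Butucea, Ingster and Suslina, 2015).

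The multiscale scan learns the size by finding the submatrix. We ask whether finding it is necessary, and how well the size can be estimated at each signal strength. By symmetry it is enough to consider $n$.

**Contribution 1 (Minimax rate).** We determine the minimax error for $n$ up to a factor $N^{o(1)}$, and give one estimator that attains it in every regime. The size can often be estimated with a signal polynomially weaker than $\theta_0$.

**Contribution 2 (Exact constant).** For submatrices that are not too elongated, we identify a critical signal $\theta_*$ at which the error changes abruptly. Below it, consistent estimation is possible if and only if $\theta^2m^2n/(M\sqrt N)\to\infty$. When this ratio grows polynomially, the minimax error is asymptotic to $M\sqrt{2N}/(\theta^2m^2)$.

### 1.2 More related work

The closest result is that of Cai, Jin and Low (2007), who find the minimax rate for the proportion of nonzero means in a sparse normal mixture. The first two lines of (3) below contain their rates. Our Lemma 2 adapts their idea of comparing two tail counts inside a confidence envelope. Chitra et al. (2021) study the asymptotic bias of size estimates for structured anomalies, including submatrices, and reduce it by fitting a mixture to the entries. Rush et al. (2022) ask whether counting communities is computationally easier than finding them. We know of no earlier minimax theory for the size of a submatrix.

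Detection is treated by Butucea and Ingster (2013), whose truncation of the likelihood ratio we borrow. Knight and Chhor (2026) find the detection rate for all shapes. The boundaries between our three shapes appear in their work, as does the idea of scanning a thresholded statistic over the shorter side. For graphs with unknown baseline density, Arias-Castro and Verzelen (2014) test using the variance of the degrees. Our marginal estimator is related to that test, and the exponent $3/4$ in Section 5.1 already occurs there.

Withholding part of the data follows Hajek, Wu and Xu (2017). Controlling posterior overlaps by second moments is in the spirit of Banks et al. (2018).

Our lower bounds must compare two planted models, both of which may be far from pure noise. We do this through an inequality for exchangeable sequences (Lemma 4), which we have not seen elsewhere.

### 1.3 Content

Section 2 defines the rate and Section 3 the estimators. Section 4 contains the theorems and their proofs. Section 5 works out a balanced and an imbalanced example.

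## 2 The effective number of rows

Limits are taken as $N\to\infty$. We write $a\prec b$ if $a\le N^{-c}b$ eventually for some $c>0$. We write $a\preceq b$ if $a\le N^{o(1)}b$, and $a\approx b$ if $a\preceq b\preceq a$. As usual, $a\sim b$ means $a/b\to1$. We assume throughout that
$$1\prec m\prec M\le N^{O(1)},\qquad 1\prec n\prec N,\qquad \theta^2(m\wedge n)=O(\log N).\tag{1}$$
The last condition only excludes signals for which the multiscale scan is already exact. It implies $\theta\prec1$.

Consider a vector of $K$ unit-variance normal observations, of which $k$ have mean $\sqrt y$ and the others mean zero. With $L=\log(K/k)$, define
$$G_{K,k}(y)=k\min_{0\le\alpha\le1}\exp\{-\alpha L+\alpha(1+\alpha)y/2\},\tag{2}$$
$$\Delta_{K,k}(y)^2=\begin{cases}Ke^{-y}/(1\wedge y)^2,& y\le 2L/3,\\ k\exp\{(L-y/2)^2/(2y)\},& 2L/3\le y\le 2L,\\ k\exp\{-(L-y/2)^2/(2y)\},& y\ge 2L.\end{cases}\tag{3}$$
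The function $G_{K,k}$ increases from $k^2/K$ to $k$ on $[0,2L]$, and $\Delta_{K,k}$ is decreasing. On that interval,
$$k^2/\Delta_{K,k}(y)^2=(1\wedge y)^2\,G_{K,k}(y).$$

Call the submatrix *tall* if $n\prec m^2/M$ and *wide* if $m\prec n^2/N$. Call it *compact* if $m^2/M\prec n$ and $n^2/N\prec m$. In the compact case define $\theta_*$ by
$$\theta_*=\frac{\lambda_{m,n}}{\sqrt{mn}}\ \text{ if } m\approx n,\qquad G_{N,n}(\theta_*^2m)=m\ \text{ if } m\prec n,\qquad G_{M,m}(\theta_*^2n)=n\ \text{ if } n\prec m.$$
Put $x=\theta^2n^2/N$. We always assume one of the following four regimes, and define the *effective number of rows* $Q$ accordingly.

| Regime | $Q$ |
|---|---|
| tall | $m^2/M$ |
| wide | $G_{M,m}(x)$ |
| subcritical: compact with $\limsup\theta/\theta_*<1$ | $m^2/M$ |
| supercritical: compact with $\liminf\theta/\theta_*>1$ | $m$ |

For a compact submatrix with $m\prec n$, subcritical means $G_{N,n}(\theta^2m)\prec m$ and supercritical means $G_{N,n}(\theta^2m)\succ m$. The case $n\prec m$ is symmetric. Our rate is
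$$\Delta=\Delta_{N,n}(y),\qquad y=\theta^2Q.$$

We use the following stability properties, which are read off (2) and (3). Both $G_{K,k}(y)$ and $1\vee\Delta_{K,k}(y)$ change by a factor $N^{o(1)}$ when $K,k$ are multiplied by $N^{o(1)}$ and $y$ by $1+o(1)$. If $y\prec1$, then $y$ too may be multiplied by $N^{o(1)}$. In the wide regime, $x\succ1$ gives $Q=m$, while $x\preceq1$ gives $y\le\theta^2m\prec1$. Hence multiplying $\theta,m,n,N$ by $1+o(1)$ preserves the regime and changes $1\vee\Delta$ by a factor $N^{o(1)}$.

## 3 Two estimators

For a nonempty set $A$ of rows, let $Y_j^A=|A|^{-1/2}\sum_{i\in A}X_{ij}$. For fixed $A$, this is a vector problem with signal $y_A=\theta^2|A\cap I|^2/|A|$.

### 3.1 The marginal estimator

With $Y_j=Y_j^{[M]}$, define
$$\hat n_{\rm marg}=\frac{(\sum_jY_j)^2}{\sum_j(Y_j^2-1)},\qquad\text{clipped to }[0,N].$$

### 3.2 The multiscale count

Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. For a vector of length $K$, let $C(t)$ be the number of entries above $t$. Let $F_{k,\mu}(t)$ and $W_{k,\mu}(t)$ be the mean and variance of $C(t)$ when $k$ entries have mean $\mu$ and the others mean zero. An integer $k\in[0,K]$ is *compatible* with the vector if, for some $\mu\ge0$,
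$$|C(t)-F_{k,\mu}(t)|\le(\log N)^2\Big(1+\sqrt{W_{k,\mu}(t)}\Big)\qquad\text{for all }t\in[M].\tag{4}$$

**Algorithm 1 (Multiscale count).**

1. Assign the columns independently and uniformly to $\lceil\log N\rceil$ folds.
2. For each fold, run the scans of all sizes on the columns outside the fold. Let $\mathcal A$ be the family of row sets they return.
3. Record the smallest integer compatible with $(Y_j^A)_{j\in\text{fold}}$ for every $A\in\mathcal A$, or $0$ if there is none.
4. Output the sum $\hat n$ of the recorded integers.

The multiscale scan keeps a single size. Here every size contributes a confidence set, and the sets are intersected.

## 4 Theoretical properties

Fix any sequence $\delta\to0$ with $\delta\ge N^{-o(1)}$. The risk of an estimator $\tilde n$ is
$$R(\tilde n)=\sup\Big\{\big(\mathbb E_{\theta',I',J'}(\tilde n-|J'|)^2\big)^{1/2}:\ \tfrac{\theta'}\theta,\ \tfrac{|I'|}m,\ \tfrac{|J'|}n\in[1-\delta,1+\delta]\Big\},$$
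and $R^*$ is its infimum over all estimators.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-C})$ for every $C$. A quantity is *exponentially small* if it is at most $\exp(-N^c)$ for some $c>0$. By passing to subsequences, we may assume in the proofs that any two quantities being compared satisfy $\prec$, $\approx$ or $\succ$, and that their ratio converges in $[0,\infty]$.

### 4.1 Upper bound

**Theorem 1 (Adaptive estimation).** *If $\Delta\prec n$, then $R(\hat n)\preceq1\vee\Delta$.*

*Remark 1.* Outside the supercritical regime, the proof uses only the sets of rows with the largest row sums. The scans in Step 2 can then be replaced by one sort.

We first choose a good threshold, then solve the vector problem, and finally show that $\mathcal A$ contains a good row set.

**Lemma 1.** *Let $1\prec k\prec K\le N^{O(1)}$ and $\mu\ge0$. There is an integer $\tau\le2\mu+2$ with $1\le\tau-\mu=O(\sqrt{\log N})$ such that $b=k\bar\Phi(\tau-\mu)$ and $v=K\bar\Phi(\tau)+b$ satisfy*
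$$k\bar\Phi(\tau+1-\mu)\approx b\ge b^2/v\succeq G_{K,k}(\mu^2).$$

*Proof.* Let $\alpha$ attain the minimum in $G=G_{K,k}(\mu^2)$, and put $d=L-(\alpha+\frac12)\mu^2$. Optimality gives $\alpha d\ge0\ge(1-\alpha)d$, and hence $\alpha\mu\le\sqrt{2L}$. Take $\tau=\lceil(1+\alpha)\mu\rceil+1$. Since $G=ke^{-\alpha d-\alpha^2\mu^2/2}$, the normal tail bounds give
$$k\bar\Phi(\tau+1-\mu)\approx b\approx ke^{-\alpha^2\mu^2/2}\ge G,\qquad \frac{b^2}{K\bar\Phi(\tau)}\succeq ke^{-d-\alpha^2\mu^2/2}\ge G.\qquad\square$$

**Lemma 2.** *In the vector problem with $1\prec k\prec K\le N$ and mean $0\le\mu\le\sqrt M$, the true pair $(k,\mu)$ satisfies (4) w.o.p. On that event, if $\Delta_{K,k}(\mu^2)\prec k$, every compatible $k'$ satisfies $|k'-k|\preceq1\vee\Delta_{K,k}(\mu^2)$.*

*Proof.* The first claim is Bernstein's inequality. Suppose $(k',\mu')$ also satisfies (4), and mark its mean and variance with primes. Then
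$$|F'-F|\preceq1+\sqrt W+\sqrt{W'}.\tag{5}$$
Since $W\le F$ and $W'\le F'$, it follows that $|F'-F|\preceq1+\sqrt F$.

Write $F(t)=K\bar\Phi(t)+kD_\mu(t)$, where $D_z(t)=\int_0^z\phi(t-w)\,dw$. For $0<z\le t$, the function $f_t(z)=\partial_z\log D_z(t)=\phi(t-z)/D_z(t)$ satisfies
$$\tfrac12\le f_t(z)\le3\max(1/z,\ t-z+1).\tag{6}$$
The lower bound holds because $D_z(t)\le\bar\Phi(t-z)\le2\phi(t-z)$. For the upper bound, restrict the integral to its last interval of length $\min(z,1/(t-z+1))$.

Let $V=(1\wedge\mu)^4G_{K,k}(\mu^2)$, so that $V\succ1$, and let $\eta=(1\wedge\mu)V^{-1/2}$. Take $\tau$ from Lemma 1. For $t\in\{\tau,\tau+1\}$ we have $F(t)\le v$, and (6) gives $kD_\mu(t)\succeq(1\wedge\mu)b$. Therefore
$$\Big|\frac{k'D_{\mu'}(t)}{kD_\mu(t)}-1\Big|\preceq\eta,\qquad t\in\{\tau,\tau+1\}.\tag{7}$$

Put $r(z)=\log[D_z(\tau+1)/D_z(\tau)]$. If $U$ has density proportional to $\phi(\tau-w)$ on $[0,z]$, then
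$$r'(z)=f_\tau(z)\big(1/\mathbb Ee^{U-z}-1\big)\ge f_\tau(z)\big(1-\mathbb Ee^{U-z}\big)\ge0.$$
For $z\le\tau$ this density is at most $f_\tau(z)$, so $z-U\ge1/(2f_\tau(z))$ with probability at least $1/2$. Since $f_\tau(z)\ge1/2$, we get $r'\ge1/8$ on $(0,\tau]$, an interval containing $\mu+1$.

By (7), $|r(\mu')-r(\mu)|\preceq\eta$, and so $|\mu'-\mu|\preceq\eta\prec1\wedge\mu$. Now (6) and (7) give $|k'/k-1|\preceq V^{-1/2}$. This is the claim when $\mu^2\le2L$.

When $\mu^2>2L$, we have shown that $k'\sim k$ and $|\mu'-\mu|\preceq k^{-1/2}$. Put $\Delta_1=1\vee\Delta_{K,k}(\mu^2)\le\sqrt k$ and $t=\lfloor L/\mu+\mu/2\rfloor\le\mu$. Both $K\bar\Phi(t)$ and $k\phi(t-z)$, for $|z-\mu|\le1$, are $\preceq\Delta_1^2$. Hence so are $W(t)$ and $W'(t)$. Also $D_\mu(t)\ge1/3$. By (5),
$$\tfrac13|k'-k|\le|F'(t)-F(t)|+k'|D_{\mu'}(t)-D_\mu(t)|\preceq\Delta_1+\Delta_1^2k^{-1/2}\preceq\Delta_1.\qquad\square$$

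**Lemma 3.** *If $\Delta\prec n$, then w.o.p. some scan of $\mathbf X$ returns a row set $A$ with $\Delta_{N,n}(y_A)\preceq1\vee\Delta$.*

*Proof.* By stability, any one of the following suffices: $y_A\ge(1-o(1))y$; or $y\prec1$ and $y_A\succeq y$; or $y_A\succ1$.

*Tall or subcritical.* Take $A=[M]$.

*Wide.* The row sums divided by $\sqrt N$ have mean $\sqrt x$ on $I$. The rows exceeding any threshold form the row set of a scan with $N$ columns. If $x\succ1$, the threshold $\sqrt x/2$ gives $A=I$ w.o.p. Otherwise $y\prec1$ and $1\prec n^2/\Delta^2\sim x\theta^2Q^2$, so $Q\succ1$. Use the threshold of Lemma 1 for $(M,m,\sqrt x)$. Chernoff's bound gives $|A\cap I|\ge b/2$ and $|A|\le2v$ w.o.p., whence $y_A\succeq y$.

*Supercritical, $m\prec n$.* Apply Lemma 1 to $(N,n,\mu)$ with $\mu=\theta\sqrt m\to\infty$, so that $b^2/v\succ m$. For $|A|=m$ put $H(A)=\sum_j(Y_j^A-\tau)_+$.

Each $Y_j^A$ has mean at most $\tau-1$, so $\mathbb E(Y_j^A-\tau)_+^p\le p!\,\mathbb P(Y_j^A>\tau)$. These probabilities sum to at most $v$. With $u=2m\log M$, Bernstein's inequality and a union bound give, w.o.p.,
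$$\max_A|H(A)-\mathbb EH(A)|\le2\sqrt{vu}+u\prec b.$$
If $\sqrt{y_A}\le\mu-1$, then $\mathbb EH(I)-\mathbb EH(A)\ge n\bar\Phi(\tau+1-\mu)\approx b$. So the maximizer $A$ of $H$ has $\sqrt{y_A}>\mu-1$.

With $B=\{j:Y_j^A>\tau\}$, the pair $(A,B)$ maximizes $m^{-1/2}\sum_{A\times B}X_{ij}-\tau|B|$ subject to $|A|=m$. It is therefore the output of the scan of size $(m,|B|)$.

*Supercritical, $n\prec m$.* Transpose the last argument, with $\mu=\theta\sqrt n$ and $b^2/v\succ n$. We obtain a scan output $(A,B)$ with $|B|=n$ and $\theta|B\cap J|/\sqrt n\in[\mu-1,\mu]$. The set $A$ consists of the rows whose standardized sum over $B$ exceeds $\tau$. Apply Chernoff's bound and a union bound over the at most $N^n$ such sets $B$. W.o.p. $|A\cap I|\succeq b$ and $|A|\le2v$, so $y_A\succ\theta^2n\ge1$.

*Supercritical, $m\approx n$.* Let $\Lambda=m\log(M/m)+n\log(N/n)\sim\lambda_{m,n}^2/2$. Consider the $m\times n$ submatrices sharing $s$ rows and $t$ columns with $I\times J$, and put $\rho=1-st/(mn)$. Their number is at most
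$$2^{m+n}\tbinom M{m-s}\tbinom N{n-t}\le e^{\rho\Lambda+2(m+n)}.$$
By union bounds, w.o.p. the following hold for all of them. The noise summed over the part outside $I\times J$ is at most $\sqrt{mn}\,(\rho\sqrt{2\Lambda}+O(\sqrt{m+n}))$. The noise summed over the omitted part of $I\times J$ is $O(\sqrt{mn(m+n)})$.

The signal lost is $\rho\theta mn$. So the output of the scan of size $(m,n)$ satisfies $\rho(\theta\sqrt{mn}-\sqrt{2\Lambda})=O(\sqrt{m+n})$. Thus $\rho\to0$ and $y_A\sim y$. $\square$

*Proof of Theorem 1.* By stability it is enough to bound the error along an arbitrary sequence of true parameters. Condition on the folds. W.o.p. each has $K\sim N/\log N$ columns, of which $k\sim n/\log N$ lie in $J$.

The family $\mathcal A$ has at most $MN$ members and is independent of the entries in the fold. By Lemma 2, w.o.p. $k$ is compatible with all of them. Lemma 3, applied to the columns outside the fold, supplies a member for which every compatible integer is within $N^{o(1)}(1\vee\Delta)$ of $k$. Sum over the folds, and use $0\le\hat n\le N$ on the exceptional event. $\square$

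### 4.2 Lower bound

**Theorem 2 (Matching lower bound).** *If $\Delta\succ1$, then $R^*\succeq n\wedge\Delta$. If $\Delta\succ n$, then eventually $R^*\ge\delta n/7$.*

*Remark 2.* The second statement rules out uniformly consistent estimation on any neighborhood of fixed relative width. A consistent estimator, truncated at $2n$, would have risk $o(n)$ there, and $\delta$ may tend to zero arbitrarily slowly.

*Remark 3.* The rate $\Delta$ reaches $1$ at $\sqrt y=\sqrt{2\log n}+\sqrt{2\log N}$. When $Q=m$, this is the first term of $\theta_0$. A subpolynomial counting error then requires, to first order, the signal needed to identify every column with the rows known.

The main tool bounds the information in a whole sequence by the information in one further observation. Norms are in $L^2$.

**Lemma 4.** *Let $X_1,X_2,\dots$ be IID given a latent variable $I$. Let $g_j=g(I,X_j)$ be square integrable with $\mathbb E[g_j\mid I]=0$. Put*
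$$\mathcal J=\Big\|\mathbb E\Big[\sum_{j\le N}g_j\,\Big|\,X_1,\dots,X_N\Big]\Big\|^2,\qquad a_j=\big\|\mathbb E[g_j\mid X_1,\dots,X_j]\big\|.$$
*Then $1/\mathcal J\ge\sum_{j>N}(ja_j)^{-2}$.*

*Proof.* Assume $\mathcal J>0$. Let $U_N$ be the conditional expectation in $\mathcal J$, a symmetric function of $X_1,\dots,X_N$. For $j>N$, let $U_j$ be its average over all $N$-subsets of $X_1,\dots,X_j$.

Since $U_j$ is the symmetrization of $U_{j-1}$, we have $\mathbb EU_jU_{j-1}=\mathbb EU_j^2$. This is the classical reverse martingale property of U-statistics. Telescoping gives $\sum_{j>N}\|U_j-U_{j-1}\|^2\le\mathcal J$.

Each $g_i$ is orthogonal to every function of the observations other than $X_i$. This and symmetry give
$$\mathcal J=\mathbb E\Big[U_j\sum_{i\le j}g_i\Big]=j\,\mathbb E[U_jg_j]=j\,\mathbb E[(U_j-U_{j-1})g_j]\le ja_j\|U_j-U_{j-1}\|.$$
Divide by $ja_j$, square, and sum. $\square$

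To bound $a_j$ we need to know how much the earlier columns reveal about the rows. The next two lemmas provide this.

**Lemma 5.** *Let $\xi$ be a latent variable and $\mathcal H$ side information. Suppose that, given both, further data have density $\mathcal L_\xi$ with respect to a law $\mathbb P_0$. Let $\xi'$ be drawn from the posterior given $\mathcal H$ and the data. Let $\mathbb E^\circ$ refer instead to two independent draws $\xi,\xi'$ from the posterior given $\mathcal H$ alone, averaged over $\mathcal H$. Then for any set $\mathcal B$ of pairs and any events $\Omega_\xi$ for the data,*
$$\mathbb P\big((\xi,\xi')\in\mathcal B\big)\le\mathbb P(\Omega_\xi^c)+\big(\mathbb E^\circ\big[1_{\mathcal B}\,\mathbb E_0(\mathcal L_\xi\mathcal L_{\xi'}1_{\Omega_\xi})\big]\big)^{1/2}.$$

*Proof.* For fixed data, put $\bar{\mathcal L}=\mathbb E^\circ[\mathcal L_\xi\mid\mathcal H]$ and $\Xi=\mathbb E^\circ[1_{\mathcal B}\mathcal L_\xi\mathcal L_{\xi'}1_{\Omega_\xi}\mid\mathcal H]\le\bar{\mathcal L}^2$. The probability that $\mathcal B$ and $\Omega_\xi$ both occur is $\mathbb E^\circ\mathbb E_0[\Xi/\bar{\mathcal L}]\le\mathbb E^\circ\mathbb E_0\sqrt\Xi$. Apply Jensen's inequality. $\square$

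From now on, each row belongs to $I$ with probability $m/M$ and each column to $J$ with probability $\epsilon=n/N$, all independently. Let $\mathcal G$ be generated by $\mathbf X$ and some revealed functions of $(I,J)$. Let $(I',J')$ be a posterior draw given $\mathcal G$, and put $S=|I\cap I'|$ and $T=|J\cap J'|$.

**Lemma 6.** *One can choose $\mathcal G$ so that the following hold. Where the proof conditions on a size, they hold uniformly over sizes within a factor $1+o(1)$ of the mean.*

*(a) Suppose that $Q=m$ or the submatrix is tall, and that $y=O(\log N)$. Given $\mathcal G$, the events $\{i\in I\}$ are independent. Their probabilities $\pi_i$ are IID, with $M\mathbb E\pi_i^2\sim Q$.*

*(b) Suppose that the regime is subcritical, or wide with $x=O(\log N)$. There is $q\preceq Q$, with $q\sim m^2/M$ if $x\to0$, such that $\mathbb P(S>(1+o(1))q+N^\kappa)$ is exponentially small for every $\kappa>0$. Moreover $\log\mathbb Ee^{6\theta^2S}\preceq1$.*

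*Proof.* We begin with two facts. Let a Bernoulli variable $U$ with mean $p=k/K\le1/2$ be observed through $\mathcal N(\sqrt z\,U,1)$. Let $\ell$ be the likelihood ratio and $\pi$ the posterior probability. Then $\mathbb E\pi^2=\mathbb E_0[p^2\ell^2/(1-p+p\ell)]$, and the integrand is at most $2(p\ell)^{1+\alpha}$ for $\alpha\in[0,1]$. Hence
$$k^2/K\le K\mathbb E\pi^2\le\min\{2G_{K,k}(z),\ e^zk^2/(K-k)\}.\tag{8}$$
Next, for $t\ge0$,
$$\mathbb Ee^{tS}=\sum_{B\subset[M]}(e^t-1)^{|B|}\,\mathbb E\big[\mathbb P(B\subset I\mid\mathcal G)^2\big].\tag{9}$$
This increases with $\mathcal G$. With no data, it is at most $\exp\{(m^2/M)(e^t-1)\}$, both for the Bernoulli prior and for the uniform prior on $m$-sets. The analogous statements hold for $T$.

*(a)* If $Q=m$, reveal $I$. In the tall case reveal $J$ and condition on its size. Then $\theta^2|J|\to0$, and (8) applies.

*(b)* Put $\zeta=1/\log N$. If $\mathbb E^\circ e^{tS}\le\exp\{q(e^t-1)\}$ for $t\ge0$, then
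$$\mathbb E^\circ\big[e^{\zeta^2S};\,S>(1+2\zeta)q+N^\kappa\big]\le e^{-\zeta N^\kappa},\tag{10}$$
because $e^{\zeta+\zeta^2}-1\le\zeta+2\zeta^2$. After conditioning on a size we continue to call it $m$ or $n$.

*The wide case.* Here $\theta^2m\prec1$, so the moment bound follows from $S\le|I|$. Reveal and condition on $|J|$. Use Lemma 5 with $\xi=I$ and no truncation, taking the row sums as $\mathcal H$ and the row-centered matrix as the data.

Under $\mathbb E^\circ$, $S$ is binomial, and by (8) its mean $q$ has the stated properties. For $S\le2m$, averaging over independent uniform $J,J'$ gives
$$\mathbb E_0\mathcal L_I\mathcal L_{I'}=\mathbb E_{J,J'}\,e^{\theta^2S(T-n^2/N)}\le\exp\Big\{\frac{n^2}N(e^{\theta^2S}-1-\theta^2S)\Big\}\le e^{2x\theta^2mS}\le e^{\zeta^2S}.$$
Now apply (10), noting that $\mathbb P(S>2m)\le\mathbb P(|I|>2m)$ is exponentially small.

*The subcritical case.* We first show that
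$$\mathbb P(S\wedge T>\theta^{-2})\ \text{ is exponentially small.}\tag{11}$$

If $n\prec m$, reveal and condition on $|J|$. Revealing $J$ itself can only increase (9), so (8) gives $\mathbb Ee^S\le\exp\{4G_{M,m}(\theta^2n)\}$. Since $\theta^2G_{M,m}(\theta^2n)\prec1$, both (11) and the moment bound follow.

If $m\prec n$, reveal and condition on $|I|$, and argue in the same way for $T$. The moment bound holds because $\theta^2S\le\theta^2m\preceq1$.

If $m\approx n$, reveal and condition on both sizes. The moment bound holds for the same reason. For $\theta^{-2}<s\le m$ and $\theta^{-2}<t\le n$, put $h=s\log(M/m)+t\log(N/n)$. Since $m/s\preceq1$ and $n/t\preceq1$, there is $\omega\to0$, with $\omega\ge\zeta$, such that $\binom ms\binom nt\le e^{\omega h}$. Thus $\mathbb P^\circ(S=s,T=t)\le e^{-(1-\omega)h}$.

Take $\xi=(I,J)$ and let $\mathbb P_0$ be pure noise. Let $\Omega_\xi$ be the event that, for all such $s,t$, every $s\times t$ block of $I\times J$ has sum at most $\theta st+2\sqrt{\omega sth}$. Its complement has probability at most $\sum_{s,t}e^{-\omega h}$, which is exponentially small.

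On $\Omega_\xi$, bound the factor of $\mathcal L_\xi$ that comes from the common block. The remaining product has mean one, so when $(S,T)=(s,t)$,
$$\mathbb E_0(\mathcal L_\xi\mathcal L_{\xi'}1_{\Omega_\xi})\le\exp\{\theta^2st/2+2\theta\sqrt{\omega sth}\}.$$
With $\Lambda$ as in Lemma 3, subcriticality gives $\theta^2st/2\le(1-c)st\Lambda/(mn)\le(1-c)h$ for some $c>0$. Each $(s,t)$ therefore contributes at most $e^{-(c-o(1))h}$ in Lemma 5. This proves (11).

In all three cases, now use Lemma 5 with $\xi=(I,J)$ and no truncation, so that $\mathbb E_0\mathcal L_\xi\mathcal L_{\xi'}=e^{\theta^2ST}$. The set $\{\theta^2S\le1,\ \theta^2T>\zeta^2\}$ contributes at most
$$e^{-\zeta^2/\theta^2}\,\mathbb E^\circ e^{2T}\le\exp\{7n^2/N-\zeta^2/\theta^2\}.$$
This is exponentially small because $x\prec1$. The same holds with $S$ and $T$ exchanged, because $\theta^2m^2/M\prec1$.

Together with (11), these bounds give $\theta^2T\le\zeta^2$ outside an event of exponentially small probability. On that set $e^{\theta^2ST}\le e^{\zeta^2S}$. Lemma 5 and (10), with $q=m^2/M$, finish the proof. $\square$

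*Remark 4.* In the subcritical regime, $\mathbb ES=o(m)$. By the Cauchy–Schwarz inequality, any estimate of $I$ with $O(m)$ rows contains $o(m)$ correct rows on average. So even approximate localization fails there.

*Proof of Theorem 2.* Let $L=\log(N/n)$, and extend the model to an infinite sequence of columns $X_1,X_2,\dots$. Given $I$ they are IID. Their density with respect to the standard normal law $\gamma$ on $\mathbb R^M$ is
$$p_I=1-\epsilon+\epsilon\ell_I,\qquad \ell_I(w)=\exp\Big\{\theta\sum_{i\in I}w_i-\theta^2|I|/2\Big\}.$$
We may assume that estimators take values in $[0,N]$. The priors below lie w.o.p. in the neighborhood defining $R$, so their Bayes risks bound $R^*$ from below up to $o(1)$.

Since $\Delta\succ1$, we have $y=O(\log N)$, so one of the cases of Lemma 6 applies. In case (b), $y\prec1$.

When studying column $j$, we apply Lemma 6 to the first $j-1$ columns and write $\bar\ell=\mathbb E[\ell_I\mid\mathcal G]$. In case (a), $\bar\ell=\prod_i\{1+\pi_i(e^{\theta w_i-\theta^2/2}-1)\}$. Uniformly over $z\ge-1$ and $\beta\in[0,2]$,
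$$(1+z)^\beta=1+\beta z+\beta(\beta-1)z^2/2+O(|z|^3).$$
Expanding each factor gives, for $N<j\le2N$,
$$\log\mathbb E\int\bar\ell^{\,\beta}\,d\gamma=\beta(\beta-1)y/2+o(\log N).\tag{12}$$

**The case $\lim y/L<2$.** Here $\Delta\succ\sqrt n$. Let the expected number of anomalous columns be a parameter $\nu$ with $|\nu-n|\le\delta n/2$. If $y>1$, keep the signal fixed. If $y\le1$, let it be $\theta n/\nu$.

Let $g$ be the score for $\log\nu$ of one column given $I$. The quantity $\mathcal J$ of Lemma 4 is then the Fisher information of $\mathbf X$ for $\log\nu$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $\nu$ from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The cosine-squared prior on our interval has information $4\pi^2/(\delta n)^2$. Since $\operatorname{Var}(|J|\mid\nu)\le2n$, the triangle inequality gives
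$$R^*\ge\frac{(1-o(1))\,n}{(\sup_\nu\mathcal J+4\pi^2/\delta^2)^{1/2}}-2\sqrt n.\tag{13}$$
It remains to show that $\mathcal J\preceq n^2/\Delta^2+N^{-c}$ for some $c>0$. By stability we may take $\nu=n$. By Lemma 4 it suffices to prove this bound for $Na_j^2$ when $N<j\le N+N/\log N$.

Enlarging the conditioning gives
$$a_j^2\le\mathbb E\int\frac{(\mathbb E[\dot p_I\mid\mathcal G])^2}{1-\epsilon+\epsilon\bar\ell}\,d\gamma,\tag{14}$$
where the dot denotes $d/d\log\nu$. Atypical revealed sizes contribute a negligible amount, because $\mathbb E[g^2\mid I]\le1+M$.

If $y>1$, then $\dot p_I=\epsilon(\ell_I-1)$. The integrand in (14) is at most $2\epsilon^2+2(\epsilon\bar\ell)^{1+\alpha}$ for every $\alpha\in[0,1]$. By (12), $Na_j^2\preceq G_{N,n}(y)=n^2/\Delta^2$.

If $y\le1$, then $\dot p_I=\epsilon(\ell_I-1-\theta\partial_\theta\ell_I)$. For signals $\theta$ and $\theta'$ we have $\int\ell_I\ell_{I'}\,d\gamma=e^{\theta\theta'S}$. Differentiating this identity gives
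$$\int\dot p_I\dot p_{I'}\,d\gamma=\epsilon^2\psi(\theta^2S),\qquad \psi(z)=\sum_{d\ge2}\frac{(d-1)^2z^d}{d!}\le\frac{z^2}2e^{2z}\le e^{3z}.$$
So (14) gives $a_j^2\le\epsilon^2\,\mathbb E\psi(\theta^2S)/(1-\epsilon)$.

In case (a), $S$ is binomial with mean $q\sim Q\succ1$. In case (b), use the tail bound of Lemma 6, with the Cauchy–Schwarz inequality and the moment bound on the exceptional event. The term $N^\kappa$ contributes $\preceq x\theta^2N^{2\kappa}$ to $Na_j^2$, which is $\prec1$ for small $\kappa$. In both cases,
$$Na_j^2\le\Big(\frac12+o(1)\Big)\frac{n^2}N\,\theta^4q^2e^{2\theta^2q}+N^{-c}.\tag{15}$$
The first term is $\preceq n^2y^2/N\le n^2/\Delta^2$, as required. If $\Delta\succ n$, then $\mathcal J\to0$, and (13) gives $R^*\ge\delta n/7$.

**The case $\lim y/L\ge2$.** We are in case (a). Keep $\theta$ and $\epsilon$ fixed. For $N<j\le2N$, let $e_j$ be the Bayes mean squared error for $1\{j\in J\}$ given $X_1,\dots,X_j$. Revealing $\mathcal G$ shows that
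$$e_j\ge\mathbb E\int\frac{(1-\epsilon)\epsilon\bar\ell}{1-\epsilon+\epsilon\bar\ell}\,d\gamma\ge\frac14\,\mathbb E\int(1\wedge\epsilon\bar\ell)\,d\gamma.$$
Put $\beta_0=1/2+L/y\in[1/2,1+o(1)]$. By (12),
$$\log\mathbb E\int(\epsilon\bar\ell)^\beta d\gamma=\frac y2\big[(\beta-\beta_0)^2-\beta_0^2\big]+o(\log N).$$
Tilt the measure by $(\epsilon\bar\ell)^{\beta_0}$. Chernoff's bound at $\beta_0\pm\eta$, for each fixed $\eta\in(0,1/2)$, shows that $|\log(\epsilon\bar\ell)|\le\eta y$ with tilted probability tending to one. Undoing the tilt gives
$$e_*:=\min_{N<j\le2N}e_j\succeq\exp(-\beta_0^2y/2)=\Delta^2/N.$$

Now apply Lemma 4 with $g_j=\mathbb P(j\in J\mid I,X_j)-\epsilon$, and put $v=\epsilon(1-\epsilon)$. We have $a_j^2\le v$ for all $j$, and $a_j^2\le v-e_*$ for $N<j\le2N$. Therefore
$$\frac1{\mathcal J}\ge\frac{1+e_*/(4v)}{(N+1)v},\qquad\text{and so}\qquad\mathcal J\le(N+1)(v-e_*/5).$$
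Here $\mathcal J=\operatorname{Var}\mathbb E[\,|J|\mid\mathbf X]$. The Bayes mean squared error for $|J|$ is thus
$$Nv-\mathcal J\ge Ne_*/5-1\succeq\Delta^2.\qquad\square$$

### 4.3 The exact constant

**Theorem 3 (Efficiency of the margins).** *Suppose that the regime is subcritical, or that it is tall or wide with $\theta^2\max(m^2/M,\,n^2/N)\prec1$. Let*
$$\sigma=\frac{M\sqrt{2N}}{\theta^2m^2}.$$

1. *If $\sigma=o(n)$, then $(\hat n_{\rm marg}-n)/\sigma$ converges in law to $\mathcal N(0,1)$.*
2. *If $\sigma\prec n$, then $R(\hat n_{\rm marg})\sim R^*\sim\sigma$.*
3. *If $\liminf\sigma/n>0$, then $\liminf R^*/(\delta n)>0$, so consistent estimation is impossible.*

*Remark 5.* At any fixed fraction of $\theta_*$ below one, no use of the full matrix improves on the column sums to first order.

*Proof.* Here $Q\sim m^2/M$, so we may write $y=\theta^2m^2/M\prec1$. With $r=\sigma/n$,
$$\sum_jY_j=n\sqrt y\,\big(1+r\sqrt{y/2}\,Z_1\big),\qquad\sum_j(Y_j^2-1)=ny\,(1+rZ_2).$$
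The variable $Z_1$ is standard normal. The variable $Z_2$ is asymptotically standard normal, with $\mathbb EZ_2^2\to1$. Both are at most $\log N$ in absolute value w.o.p. Expanding the ratio proves part 1, and gives $R(\hat n_{\rm marg})\sim\sigma$ when $r\prec1$.

For the lower bounds, use the path with signal $\theta n/\nu$ and its score $g$. Put $V=N\epsilon^2y^2=2n^2/\sigma^2$. Fix $\rho>0$ so small that the hypotheses still hold with up to $(1+\rho)N$ columns. For $N<j\le(1+\rho)N$, let $h_j=\mathbb E[g_j\mid X_1,\dots,X_j]$. Since $x\to0$, (15) holds on this range with $q\sim m^2/M$, so
$$N\|h_j\|^2\le V/2+o(V+1).$$

Let $u_j=-\epsilon y(Y_j^2-1)/2$, so that $N\|u_j\|^2\sim V/2$. Along the path, $\mathbb EY_j^2-1\sim\epsilon y$ is proportional to $1/\nu$. Hence
$$N\,\mathbb E[h_ju_j]=N\,\mathbb E[g_ju_j]=-\frac{N\epsilon y}2\,\frac{d\,\mathbb EY_j^2}{d\log\nu}\sim\frac V2.$$
It follows that $N\|h_j-u_j\|^2=o(V+1)$.

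Put $g_j^\circ=u_j-\mathbb E[u_j\mid I]$, and note that $\|\mathbb E[u_j\mid I]\|=o(\epsilon y)$. Lemma 4, applied to $g-g^\circ$, gives
$$\Big\|\mathbb E\Big[\sum_{j\le N}(g_j-g_j^\circ)\,\Big|\,\mathbf X\Big]\Big\|^2=o(V+1).$$
By orthogonality, $\|\sum_{j\le N}g_j^\circ\|^2\sim V/2$. Thus $\mathcal J\le(1+o(1))n^2/\sigma^2+o(1)$, uniformly along the path. Since $\sigma\succ\sqrt n$, inequality (13) gives parts 2 and 3. $\square$

## 5 Examples

### 5.1 A balanced design

Let $M=N$ and $m=n=k$, so that $\theta_*\sim2\sqrt{\log(N/k)/k}$. Below $\theta_*$ localization fails, while detection is possible when $\theta\gg N/k^2$ (Butucea and Ingster, 2013). By Theorem 3, the size can be estimated there exactly when
$$\theta\gg N^{3/4}/k^{3/2}.$$
For $k\succ N^{3/4}$, detecting, measuring and localizing therefore have three polynomially separated thresholds. For $N^{2/3}\prec k\prec N^{3/4}$, detection is possible below $\theta_*$ but measurement is not.

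As $\theta$ crosses $\theta_*$, the exponent of the risk jumps from that of $k\wedge(N^{3/2}/k)$ to that of $1\vee(k^9/N)^{1/16}$.

### 5.2 An imbalanced design

Let $M=N$, $m=N^{1/2}$, $n=N^{4/5}$ and $\theta^2=rN^{-3/5}\log N$ for a constant $r$. The submatrix is wide, and $\theta\prec\theta_0$. For $r\le1/3$ we have $Q=N^r$ and $\Delta\approx N^{11/10-r}$. Consistent estimation of $n$ thus has a sharp threshold at $r=3/10$. For $r\ge1$, the error is $N^{3/5+o(1)}$.

## 6 Conclusion and discussion

The size of a submatrix can be estimated in a substantial range where its location cannot, and the optimal error is governed by the effective number of rows $Q$. Some questions remain.

**Boundary cases**: We have not treated $m\approx n^2/N$, $n\approx m^2/M$ or $\theta\sim\theta_*$. Outside Theorem 3 we do not track logarithmic factors.

**Computation**: Only the supercritical regime uses exact scans. We do not know how much of the improvement at $\theta_*$ is available in polynomial time.

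**Other noise models**: Lemma 4 does not depend on the Gaussian assumption. Extending the theorems to exponential families would require analogues of Lemmas 2, 3 and 6.
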